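# A Short Proof of Deadlock for Collinear and Equilateral Robot Encounters

Claude

*Autonomous unpublished manuscript*

## Abstract

Control barrier functions (CBFs) keep robots apart, but can bring them to rest short of their goals. Grover, Liu and Sycara showed that this happens to planar single integrators running decentralized CBF quadratic programs in two encounters: two robots with arbitrary gains, each aiming beyond the other along a line, and three identical robots aiming symmetrically across an equilateral triangle. Their proof follows the active constraints through successive phases and takes eight lemmas. We prove both theorems with one three-step argument and two elementary lemmas. Symmetry confines each robot to a line, on which it moves monotonically and therefore converges to a state of rest. The argument needs no Lagrange multipliers, switching times or explicit trajectories. It covers every safe initial separation and every positive gain, and extends to identical robots crossing a regular polygon. We also give a short proof of their deadlock resolution theorem, for a common gain and goals that form an enlarged copy of the formation.

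## 1 Introduction

Robot teams that search, inspect or carry goods must share space. A common design passes each robot's task controller through a quadratic program (QP), which changes it as little as the CBF safety constraints allow [Ames et al. 2017; Wang et al. 2017]. This prevents collisions, but it may also stop the robots for good.

Grover et al. [2022], cited below as GLS, study this *deadlock*. Their main dynamical results, Theorems 1 and 2, state that it is unavoidable in a collinear encounter of two robots and in an equilateral encounter of three. We ask three questions:

1. Can these theorems be proved without knowing which constraints are active?
2. Can the final separation of the robots be found just as directly?
3. Why does rotating the formation free the robots?

We answer them in the chronological order used by GLS.

1. **Before Deadlock** (Section 4). Theorem 1 proves both incidence theorems at once. This is our main result.
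2. **During Deadlock** (Section 5). In both encounters, the separation tends exponentially to the safety margin.
3. **After Deadlock** (Section 6). One inner product proves their resolution theorem, given a common gain and goals that form an enlarged copy of the formation.

**Remark 1.** The main argument appears in full in Section 4. Each lemma comes with an informal explanation and is proved in the appendix. No result of GLS is used.

## 2 Prior Work

The relevant literature concerns either the behavior of safety filters or the deadlocks they produce.

### 2.1 Prior Work on Avoidance Control

The controller studied here derives from Borrmann et al. [2015], Ames et al. [2017] and Wang et al. [2017], and the safety half of our Lemma 1 is their standard argument. The other half says that a projected go-to-goal command never increases the distance to the goal. This idea appears in the navigation law of Arslan and Koditschek [2019] and the safe gradient flow of Allibhoy and Cortés [2024].

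Lipschitz dependence of a QP solution on its data is classical when the constraint normals are independent [Daniel 1973; Hager 1979]. Mestres et al. [2023] survey the subject for controllers. Our Lemma 2 is a special case, which we prove by the usual variational estimate.

### 2.2 Prior Work on Deadlock and Its Resolution

The incidence theorems appeared in Grover et al. [2020] and again in GLS. The rotation strategy goes back to Grover et al. [2019]. Related work examines liveness of CBF policies [Jankovic and Santillo 2020] and unwanted equilibria of safety filters [Chen et al. 2024], or designs controllers to exclude deadlock [Chandra et al. 2025; Rostomyan et al. 2026]. That deterministic dynamics preserve symmetry is a textbook principle [Golubitsky and Stewart 2002], long used for robot swarms [Suzuki and Yamashita 1999; Gerlach et al. 2024].

The only earlier proof of the incidence theorems that we know is that of Grover et al. It derives the controls from the KKT conditions, computes critical distances at which constraints activate, and follows three phases for two robots and two phases for three. It also assumes that all constraints start inactive (GLS, Assumptions 1 and 3). This restricts the gains: in the notation below, their two-robot critical distance exceeds $4k_iD_{G_i}/\gamma>4k_iD_{init}/\gamma$, so starting beyond it forces $k_i<\gamma/4$.

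The ingredients of our proof are thus known. Our contribution is to show that together they replace the whole phase analysis and remove these assumptions.

## 3 Avoidance Control with CBFs: Review

Robot $i\in\{1,\dots,N\}$ has position $p_i\in\mathbb R^2$, goal $g_i$, gain $k_i>0$ and nominal velocity $\hat u_i=k_i(g_i-p_i)$. Fix a safety margin $D_s>0$ and a rate $\gamma>0$, and put

$$h_{ij}=\|p_j-p_i\|^2-D_s^2 .$$

A state $p=(p_1,\dots,p_N)$ is *safe* if $h_{ij}\ge0$ for all $i\ne j$. The closed loop is $\dot p_i=u_i^*(p)$, where

$$
u_i^*(p)=\arg\min_{u\in\mathbb R^2}\|u-\hat u_i\|^2
\quad\text{subject to}\quad
(p_j-p_i)^Tu\le\frac{\gamma}{4}h_{ij}\quad\text{for all } j\ne i. \tag{1}
$$

**Definition 1.** Robot $i$ is *in deadlock* at $p$ if $u_i^*(p)=0$ and $p_i\ne g_i$. The system *falls in deadlock* if $p(t)$ converges, as $t\to\infty$, to a state at which every robot is in deadlock.

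The model and this asymptotic meaning of deadlock are those of GLS.

## 4 Before Deadlock

### 4.1 Closed-Loop Analysis for Two and Three Robots

The two encounters are as follows.

**Scenario I (two robots).** For a unit vector $e$,

$$p_2(0)=p_1(0)+D_{init}\,e,\qquad g_1=p_1(0)+D_{G_1}e,\qquad g_2=p_2(0)-D_{G_2}e,$$

where $D_{G_1},D_{G_2}>D_{init}$. The gains $k_1,k_2>0$ are arbitrary.

**Scenario II (three robots).** The starting points form an equilateral triangle with side $D_{init}$ and centroid $c$. The gains are equal, and

$$g_i=p_i(0)+\frac{\sqrt3D_G}{D_{init}}\bigl(c-p_i(0)\bigr),\qquad \sqrt3D_G>D_{init}.$$

The last inequality says that each goal lies strictly beyond $c$.

**Theorem 1** (GLS, Theorems 1 and 2). *In either scenario, suppose the start is safe, that is, $D_{init}\ge D_s$. Then the closed loop has a unique solution for all $t\ge0$, and the system falls in deadlock.*

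**Proof.** We use two lemmas, stated just below. By Lemma 2, the closed loop is locally Lipschitz on the open set $\Omega$ of states with distinct positions (Scenario I) or non-collinear positions (Scenario II). So it has a unique maximal solution in $\Omega$, defined on some interval $[0,T)$. By Lemma 1, this solution is safe and no robot's distance to its goal increases.

1. **Each robot stays on a line.** Let $\ell_i$ be the line through $p_i(0)$ and $g_i$. Problem (1) involves only distances and inner products, so reflecting all positions and goals turns solutions into solutions. In Scenario I, reflection in $\ell_i$ fixes all starts and goals. In Scenario II, it fixes those of robot $i$ and exchanges those of the other two robots, whose gains agree. By uniqueness, it acts in the same way on the positions at every time. Hence $p_i(t)\in\ell_i$. In Scenario II each robot also stays equidistant from the other two, so the triangle stays equilateral.

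2. **Each robot converges short of its goal.** Robot $i$ moves on $\ell_i$ and its distance to $g_i$ never increases, so it advances monotonically along the segment $[p_i(0),g_i]$. Therefore $p(t)$ has a limit $p^\infty$ as $t\uparrow T$. In Scenario I, the robots cannot pass each other, so both stay in $[p_1(0),p_2(0)]$. In Scenario II, no robot reaches $c$, since the reflections would then put all three there. So robot $i$ stays in $[p_i(0),c]$. In both cases $g_i$ lies outside the closed segment, and so $p_i^\infty\ne g_i$.

3. **The limit is a state of rest.** The pairwise distances at $p^\infty$ are equal and at least $D_s$, so $p^\infty\in\Omega$. A solution that converges inside $\Omega$ at a finite time can be continued, so $T=\infty$. By continuity, $\dot p_i(t)\to u_i^*(p^\infty)$. This limit is zero because $p_i(t)$ is bounded. ∎

**Lemma 1.** *Along any closed-loop solution with a safe start, the state remains safe and each $\|p_i-g_i\|$ is nonincreasing.*

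**Intuition:** In a safe state, standing still is allowed. It is closer to the nominal command than any velocity leading away from the goal.

**Proof.** See Appendix A.1.

**Lemma 2.** *For two distinct positions, or three non-collinear positions, problem (1) has a unique solution, and this solution is locally Lipschitz in $p$.*

**Intuition:** The feasible set is a half-plane or a wedge that moves smoothly with the state.

**Proof.** See Appendix A.2.

**Takeaway:** Symmetry rules out a detour, and safety rules out passing. Since no robot retreats, all of them come to rest. The times at which constraints activate play no role.

### 4.2 Closed-Loop Analysis for Regular Polygons

Once Lipschitz continuity is checked, the same three steps apply to larger teams.

**Corollary 1.** *Let $N\ge4$ robots with a common gain start at the vertices of a regular $N$-gon with center $c$ and side at least $D_s$. Let $g_i=c-\rho\,(p_i(0)-c)$ for some $\rho>0$. Then the conclusions of Theorem 1 hold.*

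**Proof.** See Appendix A.3.

## 5 During Deadlock

The final separation and the rate of approach, which GLS obtain in their last phase, now follow from convergence. In both scenarios all the $h_{ij}$ have a common value, which we call $h$.

**Corollary 2.** *In Theorem 1, $\dot h=-\gamma h$ for all sufficiently large $t$. In particular, every pairwise distance tends exponentially to $D_s$.*

**Proof.** We have $u_i^*\to0$, while $\hat u_i\to k_i(g_i-p_i^\infty)\ne0$. So eventually $u_i^*\ne\hat u_i$ for every $i$, and then some constraint of each robot is tight. In Scenario II, reflection in $\ell_i$ fixes $u_i^*$ and exchanges the two constraints of robot $i$, so both are tight. Inequality (3) in Appendix A.1 is then an equality. ∎

**Remark 2.** GLS also assume a safe start, but the system falls in deadlock even if $0<D_{init}<D_s$. Step 1 does not use safety. While $h<0$, the constraints force each robot backward along $\ell_i$, away from its goal. So $u_i^*\ne\hat u_i$, and $\dot h=-\gamma h$ as above. Thus $h$ stays negative, and the retreat is monotone and bounded. Its limit lies in $\Omega$ and away from the goals, so Step 3 applies.

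## 6 After Deadlock: Deadlock Resolution

Write $R_\theta$ for rotation through the angle $\theta$. The strategy of GLS has three phases.

1. Run (1) until deadlock is declared, at a time $t_1$.
2. Rotate the formation rigidly about its centroid through an angle $\theta(t)$, where $\theta(t_1)=0$ and $\theta$ tends to the angle $\beta$ that aligns the formation with the goals. For example, take $\dot\theta=-k(\theta-\beta)$.
3. From a time $t_2$ onward, apply the nominal controllers $\dot p_i=\hat u_i$.

**Assumption 1.** The robots have a common gain $k$, the state $p(t_1)$ is safe, and for some $\lambda>1$,

$$g_j-g_i=\lambda R_\beta\bigl(p_j(t_1)-p_i(t_1)\bigr)\quad\text{for all } i,j .$$

This covers the setting of GLS, Theorem 8, whose proof uses a common gain and goals more than $D_s$ apart. For two robots at distance $D_s$, the displayed condition says exactly that the goals are more than $D_s$ apart. In Scenario II with goals more than $D_s$ apart, it holds with $\beta=\pi$ at the deadlock state and, by Corollary 2, for all large $t_1$.

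**Theorem 2** (cf. GLS, Theorem 8). *Under Assumption 1, end the rotation at any time $t_2$ with*

$$\lambda\cos\bigl(\beta-\theta(t_2)\bigr)\ge1. \tag{2}$$

*This holds at exact alignment and for all sufficiently large $t_2$. Then the state is safe for $t\ge t_1$, no robot is in deadlock for $t>t_2$, and every robot converges exponentially to its goal.*

**Proof.** Condition (2) eventually holds because $\lambda>1$ and $\theta\to\beta$. The rotation preserves distances. In the last phase,

$$p_i(t)=p_i(t_2)+s\,\bigl(g_i-p_i(t_2)\bigr),\qquad s=1-e^{-k(t-t_2)},$$

which gives convergence. For a pair of robots, put $z=p_j(t_2)-p_i(t_2)$ and $w=g_j-g_i$. Then $w=\lambda R_{\beta-\theta(t_2)}z$, so $w\ne z$, and (2) gives $z^T(w-z)\ge0$. Hence

$$\|p_j(t)-p_i(t)\|^2=\|z\|^2+2s\,z^T(w-z)+s^2\|w-z\|^2$$

is strictly increasing. All distances therefore exceed $D_s$ for $t>t_2$. This puts $0$ in the interior of the feasible set of (1), so $u_i^*=0$ only if $\hat u_i=0$, that is, only if $p_i=g_i$. ∎

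## 7 Conclusions

Both incidence theorems of GLS follow from three properties of the controller: it has unique trajectories, it keeps the robots safe, and it never moves a safe robot away from its goal. The same properties give deadlock for identical robots crossing a regular polygon.

The argument needs exact symmetry, so it does not decide whether these deadlocks survive perturbation. It also leaves open whether similar reasoning applies to double integrators, for which stopping instantly is not an available control.

## A Appendix

### A.1 Proof of Lemma 1

The constraints of robots $i$ and $j$ together give

$$\dot h_{ij}=-2(p_j-p_i)^Tu_i^*-2(p_i-p_j)^Tu_j^*\ \ge\ -\gamma h_{ij}. \tag{3}$$

So $e^{\gamma t}h_{ij}$ is nondecreasing, and the state remains safe. Then $u=0$ is feasible in (1), so $\|u_i^*-\hat u_i\|^2\le\|\hat u_i\|^2$. Expanding gives $2\hat u_i^Tu_i^*\ge\|u_i^*\|^2\ge0$. Therefore

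$$\frac{d}{dt}\|p_i-g_i\|^2=-\frac{2}{k_i}\,\hat u_i^Tu_i^*\le0. \qquad ∎$$

### A.2 Proof of Lemma 2

For two robots, put $a=p_j-p_i\ne0$. Projection onto the feasible half-plane gives

$$u_i^*=\hat u_i-\max\Bigl\{0,\ a^T\hat u_i-\frac\gamma4h_{ij}\Bigr\}\frac{a}{\|a\|^2},$$

which is locally Lipschitz.

For three robots, write the constraints as $Au\le b$. The two rows $(p_j-p_i)^T$ of $A$ are independent, so we may substitute $u=A^{-1}(b-z)$. The problem becomes that of minimizing $z^TQz-2r^Tz$ over the fixed quadrant $z\ge0$, where

$$Q=(AA^T)^{-1},\qquad r=Q(b-A\hat u_i)$$

are smooth in $p$. On a small closed ball of states, $Q\succeq mI$ for some $m>0$. So the minimizer $z$ exists, is unique, and satisfies

$$(Qz-r)^T(w-z)\ge0\quad\text{for all } w\ge0. \tag{4}$$

Taking $w=0$ gives $\|z\|\le\|r\|/m$, so $z$ is bounded on the ball. Let primes refer to a second state in the ball. Test (4) at each state with the other state's minimizer, and add:

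$$m\|z-z'\|^2\le(z-z')^TQ(z-z')\le\bigl(r-r'-(Q-Q')z'\bigr)^T(z-z').$$

Thus $m\|z-z'\|\le\|r-r'\|+\|Q-Q'\|\,\|z'\|$. So $z$ is Lipschitz on the ball, and so is $u_i^*=A^{-1}(b-z)$. ∎

### A.3 Proof of Corollary 1

Let $e_i$ be the unit vector pointing from $p_i(0)$ to $c$. Let $\Omega$ be the open set of states near which all the $u_i^*$ are defined and Lipschitz. We first show that $\Omega$ contains every state of the form $p_i=c-re_i$ with $r>0$.

Let $\tilde u_i$ solve (1) with only the constraints of the two adjacent robots retained. By Lemma 2, it is Lipschitz near such a state. At the state itself, reflection in $\ell_i$ shows that $\tilde u_i=ve_i$ for some scalar $v$. With $d_{ij}=\|p_j-p_i\|$, we have $(p_j-p_i)^Te_i=d_{ij}^2/(2r)$. So the constraint for robot $j$ reads

$$v\le\frac{\gamma r}{2}\Bigl(1-\frac{D_s^2}{d_{ij}^2}\Bigr).$$

The right side is strictly increasing in $d_{ij}$, and the adjacent robots are strictly the nearest. Hence $\tilde u_i$ satisfies the omitted constraints strictly. By continuity it satisfies them at nearby states, where therefore $u_i^*=\tilde u_i$.

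Now repeat the proof of Theorem 1 with this $\Omega$. In Step 1, the reflections keep each robot on $\ell_i$, and rotation through $2\pi/N$ keeps the polygon regular with center $c$. In Step 2, no robot reaches $c$, and each goal lies beyond $c$. In Step 3, the limit is a safe regular polygon of the form above, so it belongs to $\Omega$. ∎
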